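# Canonical Correlation Analysis and Least Squares without the Rank Condition: A Distribution-Free Equivalence, Sharpness, and Extensions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sun, Ji, and Ye proved that Canonical Correlation Analysis (CCA) for multilabel data agrees with least-squares regression on the whitened labels, up to an orthogonal transformation, when the $n$ centered samples have rank $n-1$. For a fixed data set, this can fail completely at rank $n-2$. We show that for independent and identically distributed samples it degrades gradually, whatever the feature distribution. The discrepancy is bounded in terms of the labels and one number $m$, the residual degrees of freedom of the features. The bounds need no moment condition and no model linking features to labels, and they cover ridge and kernel CCA. For sub-Gaussian labels, the two projections are asymptotically isometric once $m$ and the number of labels are $o(n)$. For a fixed label distribution, we determine the exact limiting worst-case distortion at every ratio $m/n$. We also show that no regression target built from the labels alone can remove the requirement $m=o(n)$.

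**Index Terms**—Canonical correlation analysis, least squares, multilabel learning, regularization, distribution-free bounds

## 1 INTRODUCTION

Canonical Correlation Analysis (CCA) [1] extracts the most strongly correlated linear combinations from two descriptions of the same objects. When one description is a feature vector and the other is a label vector, it gives a supervised projection of the features. Distance-based classifiers are then applied to the projected data.

Least-squares regression gives another such projection and requires only linear systems to be solved. Sun, Ji, and Ye [2, Theorem 3.2] showed that, with the whitened labels as the target, the two projections define the same distances provided that the centered data matrix has rank $n-1$.

This condition excludes all data with fewer than $n-1$ features, and the conclusion is lost under ridge regularization [2, Section 7.2]. The experiments in [2] nevertheless found the two methods to perform very similarly when the condition fails. Linear algebra alone cannot guarantee that the projections stay close, since one linear dependence among the samples can erase an entire label direction.

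In this paper, we show that independent sampling makes such an alignment unlikely. Let $m$ be the residual degrees of freedom, which equals $n-1-\operatorname{rank}(X)$ without regularization. We prove an expectation bound whose case $m=0$ is the theorem of [2], and a high-probability bound on the distortion of all distances. Both hold for every joint distribution. They extend the equivalence, in an asymptotic form, from $m=0$ to $m=o(n)$, and we show that this range cannot be enlarged. When $m/n\to\alpha>0$, we find the worst-case distortion exactly. For example, for $k+1\ge3$ equally likely classes and $\alpha<2/(k+1)$, it is $(1-(k+1)\alpha/2)^{-1/2}$.

**Notations.** There are $n$ samples, $d$ features, and $k$ labels, with $n\ge k+1$. The pairs $(x_i,y_i)\in\mathbb R^d\times\mathbb R^k$ are independent and identically distributed (i.i.d.). Subtracting the sample means gives the columns of $X\in\mathbb R^{d\times n}$ and $Y\in\mathbb R^{k\times n}$. We write $e$ for the all-ones vector, $\dagger$ for the pseudo-inverse, $\|\cdot\|$ for the Euclidean or spectral norm, and $o_P(1)$ for a term tending to zero in probability.

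## 2 BACKGROUND AND RELATED WORK

This section defines the two projections and describes what is known about their relationship.

### 2.1 Canonical Correlation Analysis

Fix a nonrandom $\lambda\ge0$ and let $C=XX^T+\lambda I$. Let $\kappa=\operatorname{rank}(Y)$, and let the columns of $H\in\mathbb R^{n\times\kappa}$ be an orthonormal basis of the row space of $Y$. When $\kappa=k$, we take $H=Y^T(YY^T)^{-1/2}$, as in [2]. CCA solves
$$XHH^TX^Tw=\rho^2Cw.$$
Put $A=(C^\dagger)^{1/2}XH$. The canonical correlations $\rho_1\ge\dots\ge\rho_\kappa=:\rho_{\min}$ are the square roots of the eigenvalues of $A^TA$. If $A=U\Sigma Q^T$ is the compact singular value decomposition, the normalized eigenvectors with nonzero eigenvalues form
$$W_{CCA}=(C^\dagger)^{1/2}U.$$
In the trivial case $\kappa=0$, we set $\rho_{\min}=1$ and take empty sums and maxima to be zero.

### 2.2 Least Squares and Distortion

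For a target $T$ with $n$ columns, the minimum-norm minimizer of $\|W^TX-T\|_F^2+\lambda\|W\|_F^2$ is $W_T=C^\dagger XT^T$. The target $T=H^T$ of [2] gives
$$W_{LS}=W_{CCA}\Sigma Q^T. \tag{1}$$
Since $\rho_1\le1$,
$$\rho_{\min}\|W_{CCA}^Tv\|\le\|W_{LS}^Tv\|\le\|W_{CCA}^Tv\|\quad\text{for all }v\in\mathbb R^d. \tag{2}$$
A lower bound on $\rho_{\min}$ therefore compares all projected distances, including those between test points.

The *distortion* of a matrix $W$ is the infimum of $b/a$ over all $a,b>0$ such that $a\|W_{CCA}^Tv\|\le\|W^Tv\|\le b\|W_{CCA}^Tv\|$ for every $v$. It is infinite if there is no such pair. If $\rho_{\min}>0$, the distortion of $W_{LS}$ is $\rho_1/\rho_{\min}$.

### 2.3 Related Work

The closest result is [2, Theorem 3.2]: if $\lambda=0$, $\operatorname{rank}(X)=n-1$, and $\operatorname{rank}(Y)=k$, then $\rho_{\min}=1$. It is derived from a rank identity between scatter matrices, of the kind used by Ye [3] for discriminant analysis.

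Exact relationships without a rank condition are known when a second, feature-dependent step is allowed. Optimal scoring [4] and the two-stage methods in [5], [6], [7] follow the regression with an eigendecomposition, and the reduced-rank approach in [8] is of a similar type. Zhang, Chu, Liao, and Ng [9] instead use a target constructed from the canonical vectors and correlations. Eq. (1) belongs to this line of work and is not new. These results recover CCA by correcting for $\Sigma$. Our question is how far $\Sigma$ can be from the identity, that is, whether the single regression of [2] already suffices.

Random matrix theory describes sample canonical correlations precisely under Gaussian and related models [10], [11]. Recent bounds for multilabel discriminant subspaces assume a linear label-effect model with sub-Gaussian noise [12]. We place no assumption on the feature distribution.

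Several ideas in our proofs come from elsewhere. Wagner and Welzl [13] proved that symmetric distributions maximize, among absolutely continuous ones, the probability that a random convex hull contains the origin. Their theorem suggested both the comparison with random signs behind Lemma 3.2 and the device of enlarging the sample in Lemma 3.3. We also use the positive definiteness of power series in an inner product with nonnegative coefficients [14], the counting of samples whose removal changes an outcome [15], and sample compression [16].

## 3 RELATIONSHIP BETWEEN CCA AND LEAST SQUARES AT ARBITRARY RANK

This section states the main results. Proofs of the numbered statements are collected in the supplementary section after the references.

We use four quantities:
$$R=I-\tfrac1nee^T-X^TC^\dagger X,\qquad m=\operatorname{tr}R,\qquad \mu=\tfrac1n+\max_i(HH^T)_{ii}, \tag{3}$$
$$\psi(s)=\max_{h,\varphi}\ \min_{c\in\mathbb R}\ \sum_{i=1}^n\varphi_i(h_i-c)^2. \tag{4}$$
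The maximum is over unit vectors $h$ in the range of $H$ and weights $\varphi\in[0,1]^n$ with $\sum_i\varphi_i\le s$.

Thus $\psi(s)$ is the largest share of the variance of a label combination that can lie within $s$ samples. Both $\psi$ and $\mu$ depend on the labels only. In a multiclass problem, $1/\mu$ is the size of the smallest observed class. In terms of the nonzero singular values $\sigma_j$ of $X$,
$$m=n-1-\sum_j\frac{\sigma_j^2}{\sigma_j^2+\lambda}. \tag{5}$$

### 3.1 Basic Matrix Properties

For $Z=[z_1,\dots,z_N]$ and a positive semidefinite matrix $\Lambda$, define
$$P(Z,\Lambda)=Z^T(ZZ^T+\Lambda)^\dagger Z,\qquad R(Z,\Lambda)=I-P(Z,\Lambda).$$

**Lemma 3.1:** The following properties hold.

- $0\preceq R(Z,\Lambda)\preceq I$. The matrix $R$ in Eq. (3) is the case $z_i=(1,x_i)$, $\Lambda=\operatorname{diag}(0,\lambda I)$.
- $Re=0$, and the eigenvalues of $H^TRH$ are $1-\rho_j^2$.
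- $\psi$ is nondecreasing, $\psi(s)\le\min\{1,\mu s\}$, and $\psi(\beta s)\le\beta\psi(s)$ for $\beta\ge1$. If $\kappa\ge1$, then $\psi(s)=1$ for $s\ge n$.

It follows that $\sum_j(1-\rho_j^2)\le m$ for every data set, and this can be attained. Let $v$ be the first row of $Y$, normalized and written as a column. Let $X=\Gamma(I-ee^T/n-vv^T)$, where $\Gamma$ is a standard Gaussian $(n-2)\times n$ matrix. Then $R=vv^T$, so $m=1$ and $\rho_{\min}=0$. These samples are exchangeable but dependent. Independence is therefore essential in what follows.

### 3.2 Bounding Residuals via Diagonal Entries

If $t$ had independent random signs, the mean of $t^TRt$ would be $\sum_iR_{ii}t_i^2$. We show that a response depending arbitrarily on its own sample is not much harder to fit.

In the next two lemmas, $\omega_1,\dots,\omega_N$ are i.i.d., the vectors $z_i=z(\omega_i)$ and $z_i'=z'(\omega_i)$ are measurable functions of them, and $\Lambda,\Lambda'\succeq0$ are fixed.

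**Lemma 3.2:** Let $N\ge2$, $P=P(Z,\Lambda)$, and $P'=P(Z',\Lambda')$. For a bounded measurable function $F$, put $F_i=F(\omega_i;\omega_3,\dots,\omega_N)$, $i=1,2$. Then
$$\mathbb E[F_1F_2P_{12}]\ge0,\qquad \mathbb E[F_1F_2P_{12}P'_{12}]\ge0.$$

Because $F$ may depend on the remaining samples, the lemma also yields a tail bound.

**Lemma 3.3:** Let $R=R(Z,\Lambda)$ and $t_i=t(\omega_i)\in[-1,1]$. For $a\ge0$ and $u\ge2$,
$$\Pr\Big\{t^TRt\ge a+u,\ \ \sum_iR_{ii}t_i^2\le a\Big\}\le\exp\Big(-\frac{u^3}{192N(a+u)}\Big).$$

We now return to $R$ in Eq. (3) and make the bound uniform over label combinations. Define
$$\|v\|_R^2=v^TRv,\qquad \|v\|_D^2=\sum_iR_{ii}v_i^2.$$
Both seminorms are at most $\|v\|$. For $\delta\in(0,1)$, put
$$V=(k+1)\log\frac{3n}{k+1}+\log\frac1\delta,\qquad \ell=(mnV)^{1/3}+(nV)^{1/2}. \tag{6}$$
Let $\operatorname{clip}(s)=\min\{1,\max\{0,s\}\}$.

**Lemma 3.4:** With probability at least $1-\delta$,
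$$\|g-ce\|_R\le\|g-ce\|_D+14\sqrt\ell$$
for all $c\in[0,1]$ and all vectors $g$ of the form $g_i=\operatorname{clip}(w^Ty_i+b)$, with $w\in\mathbb R^k$ and $b\in\mathbb R$.

### 3.3 Approximate Equivalence of CCA and Least Squares

The first theorem improves the deterministic bound $m$ by the factor $\mu$, which is of order $k/n$ for balanced labels.

**Theorem 3.1:** For every distribution of $(x,y)$ and every $\lambda\ge0$,
$$\mathbb E\sum_j(1-\rho_j^2)\le\mathbb E[\mu m].$$
If $\lambda=0$, then for every $r$ with $\Pr\{\operatorname{rank}(X)=r\}>0$,
$$\mathbb E\Big[\sum_j(1-\rho_j^2)\,\Big|\,\operatorname{rank}(X)=r\Big]\le(n-1-r)\,\mathbb E\big[\mu\,\big|\,\operatorname{rank}(X)=r\big]. \tag{7}$$

Any given data set has positive probability under the uniform distribution on its own samples. Hence the case $r=n-1$ is the equivalence theorem of [2].

The order of Eq. (7) is correct. If $x$ and $y$ are independent, permutation symmetry gives $\mathbb E[R\mid\operatorname{rank}(X)]=\frac m{n-1}(I-ee^T/n)$. The left side of Eq. (7) then equals $(n-1-r)\,\mathbb E[\kappa]/(n-1)$.

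Our main theorem controls the worst label direction with high probability.

**Theorem 3.2:** For every distribution of $(x,y)$, every $\lambda\ge0$, and every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\sqrt{1-\rho_{\min}^2}\ \le\ \sqrt{\min\{\psi(m),\ \max_iR_{ii}\}}\ +\ 40\sqrt{\psi(\ell)}. \tag{8}$$

With the first entry of the minimum, the right side depends on the features only through $m$. The last term vanishes in the limit even when the number of labels grows almost linearly. To state this, let $\tilde y=\operatorname{Cov}(y)^{-1/2}(y-\mathbb Ey)$.

**Corollary 3.1:** Let the distribution, $d$, $k$, and $\lambda$ vary with $n$. Suppose that $k=o(n)$, that $\operatorname{Cov}(y)$ is nonsingular, and that $\mathbb E\exp((w^T\tilde y)^2/L^2)\le2$ for all unit vectors $w$, with $L$ fixed. Then
$$1-\rho_{\min}^2\le\min\{\psi(m),\ \max_iR_{ii}\}+o_P(1).$$
If also $m/n\to0$ in probability, then $\rho_{\min}$ and the distortion of $W_{LS}$ tend to one in probability.

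The label condition holds for any fixed distribution on $\{0,1\}^k$ with nonsingular covariance. It also holds for a growing number of independent labels whose frequencies stay away from zero and one. If $x$ has a density and $\lambda=0$, then $m=\max\{n-1-d,0\}$, so $d\ge(1-o(1))n$ suffices for asymptotic equivalence. For smaller $d$, the corollary shows that $\rho_{\min}^2$ is at least the smallest leverage score $\min_i(1-R_{ii})$, up to $o_P(1)$.

The restriction on the number of labels is needed. For standard Gaussian features independent of the labels, with $d=n-2$ and $\lambda=0$, the matrix $R$ has rank one. The calculation after Theorem 3.1 then gives $\mathbb E[1-\rho_{\min}^2]=\mathbb E[\kappa]/(n-1)$.

## 4 ANALYSIS OF SHARPNESS

In this section, the label distribution $\nu$ is fixed, with finite support, nonsingular covariance, and $k\ge2$.

### 4.1 The Exact Worst-Case Distortion

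For a function $\varphi$ from the support of $\nu$ to $[0,1]$, let $G_\varphi$ be the weighted covariance matrix defined by
$$w^TG_\varphi w=\min_c\mathbb E\big[\varphi(y)(w^T\tilde y-c)^2\big].$$
The population counterpart of $\psi$ is
$$\Psi(\alpha)=\max\{\|G_\varphi\|:\ \mathbb E\varphi(y)\le\alpha\}.$$
Taking $\varphi$ constant shows that $\alpha\le\Psi(\alpha)\le1$ on $[0,1]$. Like $\psi$, the function $\Psi$ is nondecreasing and satisfies $\Psi(\beta\alpha)\le\beta\Psi(\alpha)$ for $\beta\ge1$. It is therefore continuous on $(0,1]$.

**Theorem 4.1:**

(a) For every sequence of joint distributions with label marginal $\nu$, and every sequence of values of $\lambda$,
$$\rho_{\min}^2\ge1-\Psi(m/n)-o_P(1).$$

(b) Let $\lambda=0$ and $d/n\to1-\alpha$, where $0<\alpha<1$. For every $\varepsilon>0$, there is a sequence of joint distributions with label marginal $\nu$ such that, with probability tending to one,
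$$\operatorname{rank}(X)=d,\qquad\rho_1=1,\qquad0<\rho_{\min}^2\le1-\Psi(\alpha)+\varepsilon.$$

Thus, when $m/n\to\alpha$, the supremum over feature distributions of the limiting distortion of $W_{LS}$ is exactly
$$(1-\Psi(\alpha))^{-1/2}. \tag{9}$$
In particular, the leading term $\psi(m)$ in Theorem 3.2 is sharp, including its constant.

For example, take $k+1$ equally likely classes coded by $k$ indicators. For a unit vector $w$, the $k+1$ values of $w^T\tilde y$ have sum zero and sum of squares $k+1$. Their range is at most $\sqrt{2(k+1)}$, so their variance under any reweighting is at most $(k+1)/2$. A contrast between two equally weighted classes attains this. Hence
$$\Psi(\alpha)=\min\{1,(k+1)\alpha/2\}.$$
With three classes and $\operatorname{rank}(X)\approx0.9n$, the limiting distortion without regularization is below $1.085$ for every feature distribution.

### 4.2 Other Class Indicator Matrices

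A different coding of the labels cannot restore the equivalence when $m$ is proportional to $n$.

**Theorem 4.2:** Let $\lambda=0$ and $d/n\to1-\alpha$, where $0<\alpha<1$. For each $n$, let the target $T$ be any measurable function of $y_1,\dots,y_n$. For every $\varepsilon>0$, there is a sequence of joint distributions with label marginal $\nu$ under which $\Pr\{\operatorname{rank}(X)=d\}\to1$ and, with probability at least $1/2-o(1)$, the distortion of $W_T$ is at least
$$(1-\Psi(\alpha)+\varepsilon)^{-1/4}.$$

Since $\Psi(\alpha)\ge\alpha$, this bound exceeds one whenever $\varepsilon<\alpha$.

## 5 EXTENSIONS OF THE EQUIVALENCE

### 5.1 Regularization and Partial Least Squares

For $\lambda>0$, the results of Section 3 compare regularized CCA with ridge regression on $H^T$, called rCCA and LS-CCA$_2$ in [2]. Under the label conditions of Corollary 3.1, Eq. (5) shows that they are asymptotically equivalent whenever $n^{-1}\sum_j\sigma_j^2/(\sigma_j^2+\lambda)\to1$ in probability.

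Orthonormalized partial least squares, and CCA with regularization on $Y$, replace $H$ by another matrix with the same range. As observed in [2, Sections 6 and 7], this changes $W_{CCA}$ only by an orthogonal factor. Eq. (2) and our distortion bounds therefore apply to these methods too.

### 5.2 Kernel CCA

No upper bound above involves $d$, and the proofs remain valid when $x$ lies in a separable Hilbert space. Indeed, all pseudo-inverses may be taken on the finite-dimensional invariant subspace spanned by the intercept direction and the samples. The tensor powers in the proof of Lemma 3.2 are then bounded Hilbert-space-valued random variables. Theorems 3.1, 3.2, and 4.1(a), and Corollary 3.1, thus hold for kernel CCA. The numbers $\sigma_j^2$ in Eq. (5) become the nonzero eigenvalues of the centered Gram matrix.

## 6 CONCLUSIONS

We have shown that the equivalence between CCA and least squares is the endpoint of an inequality valid at every rank and for every sampling distribution. For a fixed label distribution with $k\ge2$, asymptotic equivalence is guaranteed exactly in the range $m=o(n)$, and Eq. (9) gives the worst-case distortion outside it.

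The remainder in Theorem 3.2 is not claimed to be optimal. Its constant makes Theorem 3.1 the more useful bound at small sample sizes. Our results do not cover 1-norm regularization.

## REFERENCES

[1] H. Hotelling, "Relations between two sets of variates," *Biometrika*, vol. 28, 1936.

[2] L. Sun, S. Ji, and J. Ye, "Canonical correlation analysis for multilabel classification: A least-squares formulation, extensions, and analysis," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 33, no. 1, 2011.

[3] J. Ye, "Least squares linear discriminant analysis," in *ICML*, 2007.

[4] T. Hastie, A. Buja, and R. Tibshirani, "Penalized discriminant analysis," *Annals of Statistics*, vol. 23, 1995.

[5] L. Sun, B. Ceran, and J. Ye, "A scalable two-stage approach for a class of dimensionality reduction techniques," in *KDD*, 2010.

[6] Z. Zhang, G. Dai, C. Xu, and M. I. Jordan, "Regularized discriminant analysis, ridge regression and beyond," *Journal of Machine Learning Research*, vol. 11, 2010.

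[7] K. Lee and J. Kim, "On the equivalence of linear discriminant analysis and least squares," in *AAAI*, 2015.

[8] C. Donnat and E. Tuzhilina, "Canonical correlation analysis as reduced rank regression in high dimensions," arXiv:2405.19539, 2024.

[9] X. Zhang, D. Chu, L.-Z. Liao, and M. K. Ng, "Sparse kernel canonical correlation analysis via $\ell_1$-regularization," arXiv:1701.04207, 2017.

[10] K. W. Wachter, "The limiting empirical measure of multiple discriminant ratios," *Annals of Statistics*, vol. 8, 1980.

[11] Z. Bao, J. Hu, G. Pan, and W. Zhou, "Canonical correlation coefficients of high-dimensional Gaussian vectors: Finite rank case," *Annals of Statistics*, vol. 47, 2019.

[12] B. Keith-Norambuena and J. Bekios-Calfa, "On the spectral structure and objective equivalence of orthogonal multilabel Fisher discriminants," arXiv:2605.03283, 2026.

[13] U. Wagner and E. Welzl, "A continuous analogue of the upper bound theorem," *Discrete & Computational Geometry*, vol. 26, 2001.

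[14] I. J. Schoenberg, "Positive definite functions on spheres," *Duke Mathematical Journal*, vol. 9, 1942.

[15] B. Gärtner and E. Welzl, "A simple sampling lemma: Analysis and applications in geometric optimization," *Discrete & Computational Geometry*, vol. 25, 2001.

[16] N. Littlestone and M. Warmuth, "Relating data compression and learnability," University of California, Santa Cruz, Tech. Rep., 1986.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

## SUPPLEMENTARY SECTION: PROOFS

The columns of $Z$ lie in the range of $ZZ^T+\Lambda$. Consequently,
$$P(Z,\Lambda+\epsilon I)\to P(Z,\Lambda)\quad\text{as }\epsilon\downarrow0. \tag{10}$$
We use this to reduce statements to the case $\Lambda\succ0$.

### Proof of Lemma 3.1

The normal equations give
$$t^TR(Z,\Lambda)t=\min_w\{\|t-Z^Tw\|^2+w^T\Lambda w\}\in[0,\|t\|^2].$$
For $z_i=(1,x_i)$ and $\Lambda=\operatorname{diag}(0,\lambda I)$, minimizing first over the intercept centers the data and gives Eq. (3). Since $Xe=0$ and $H^Te=0$, we have $Re=0$ and $H^TRH=I-A^TA$.

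Monotonicity of $\psi$ is immediate. Its upper bounds follow by taking $c=0$ and using $h_i^2\le(HH^T)_{ii}$. Replacing $\varphi$ by $\varphi/\beta$ proves the scaling inequality. For $s\ge n$, take $\varphi=e$. ∎

### Proof of Lemma 3.2

All entries of $P$ and $P'$ lie in $[-1,1]$. By Eq. (10) and bounded convergence, we may assume $\Lambda,\Lambda'\succ0$.

Condition on $\omega_3,\dots,\omega_N$. Let $B=\Lambda+\sum_{i\ge3}z_iz_i^T$ and $K_{ij}=z_i^TB^{-1}z_j$ for $i,j\in\{1,2\}$. By the Woodbury identity, the leading $2\times2$ block of $P$ is $I-(I+K)^{-1}$. Hence
$$P_{12}=\frac{K_{12}}{(1+K_{11})(1+K_{22})-K_{12}^2}.$$
Put $b_i=(1+K_{ii})^{-1/2}$ and $u_i=b_iB^{-1/2}z_i$. Then $\|u_i\|<1$, and
$$P_{12}=b_1b_2\frac{u_1^Tu_2}{1-(u_1^Tu_2)^2}=\sum_{j\text{ odd}}\big\langle b_1u_1^{\otimes j},\,b_2u_2^{\otimes j}\big\rangle.$$
The terms have a common sign, so the partial sums are bounded in absolute value by one. The triples $(F_i,b_i,u_i)$, $i=1,2$, are conditionally i.i.d. Writing $\mathbb E'$ for the conditional expectation, we obtain
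$$\mathbb E'[F_1F_2P_{12}]=\sum_{j\text{ odd}}\big\|\mathbb E'[F_1b_1u_1^{\otimes j}]\big\|^2\ge0.$$
Multiplying the expansions of $P_{12}$ and $P'_{12}$ gives, in the same way,
$$\mathbb E'[F_1F_2P_{12}P'_{12}]=\sum_{j,l\text{ odd}}\big\|\mathbb E'[F_1b_1b_1'\,u_1^{\otimes j}\otimes(u_1')^{\otimes l}]\big\|^2\ge0.$$
Averaging over $\omega_3,\dots,\omega_N$ finishes the proof. ∎

### Proof of Lemma 3.3

*Deleting a sample.* Let $R^{(i)}$ be the residual matrix computed without sample $i$, padded with a zero row and column. If $\Lambda\succ0$, then $R=(I+Z^T\Lambda^{-1}Z)^{-1}$. The Schur complement formula gives $R-R^{(i)}=rr^T/R_{ii}$, where $r$ is column $i$ of $R$. Since $\|r\|^2=(R^2)_{ii}\le R_{ii}$,
$$R-R^{(i)}\succeq0,\qquad\operatorname{tr}(R-R^{(i)})\le1. \tag{11}$$
By Eq. (10), this holds for all $\Lambda\succeq0$. Thus adding a sample cannot decrease $t^TRt$, and it increases $\sum_iR_{ii}t_i^2$ by at most one.

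*Enlarging the sample.* Since $t^TRt\le N$, we may assume $a+u\le N$. Extend the sample to an infinite i.i.d. sequence. For $M\ge N$, let $E_M$ be the event that the first $M$ samples satisfy
$$t^TRt\ge a+u,\qquad\sum_iR_{ii}t_i^2\le a+M-N.$$
Let $p_M=\Pr(E_M)$. We must bound $p_N$.

Fix $M=N+j$ with $1\le j\le u$, and work with the first $M$ samples. Let $\chi$ be the indicator of $E_M$. Let $\chi_i$ indicate that the $M-1$ samples other than $i$ satisfy the conditions defining $E_{M-1}$. Then $\mathbb E\chi_i=p_{M-1}$, and Eq. (11) gives $\chi_i\le\chi$.

Put $v_i=t_i\chi_i$. Given $\omega_3,\dots,\omega_M$, the quantities $t_1\chi_2$ and $t_2\chi_1$ are the same function of $\omega_1$ and of $\omega_2$, respectively. Their product is $v_1v_2$, and $R_{12}=-P_{12}$. Lemma 3.2 therefore gives $\mathbb E[v_1v_2R_{12}]\le0$. The same holds for every pair of distinct indices, so
$$\mathbb E[v^TRv]\le\mathbb E\sum_iR_{ii}v_i^2\le(a+j)p_M.$$
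Moreover,
$$\mathbb E\|\chi t-v\|^2\le\sum_i\mathbb E(\chi-\chi_i)=M(p_M-p_{M-1}).$$
Apply the triangle inequality for the seminorm $v\mapsto(\mathbb E[v^TRv])^{1/2}$ to $\chi t=v+(\chi t-v)$. Since $R\preceq I$, this gives
$$\sqrt{(a+u)p_M}\le\sqrt{(a+j)p_M}+\sqrt{M(p_M-p_{M-1})}.$$
Rearranging and using $M\le2N$, we find
$$p_{M-1}\le p_M\Big(1-\frac{(\sqrt{a+u}-\sqrt{a+j})^2}{M}\Big)\le p_M\exp\Big(-\frac{(u-j)^2}{8N(a+u)}\Big).$$
Chain these inequalities for $j=1,\dots,\lfloor u\rfloor$. The result follows from $p_{N+\lfloor u\rfloor}\le1$ and
$$\sum_{j=1}^{\lfloor u\rfloor}(u-j)^2\ge\frac{(u-1)^3}3\ge\frac{u^3}{24}.\qquad∎$$

### Proof of Lemma 3.4

Let $p=k+1$, $J=\lceil\sqrt{n/p}\,\rceil$, and $\mathcal G=\{0,1/J,\dots,1\}$. Since $n,V\ge p$, we have $\ell\ge p$.

*A finite family.* For a nonempty set $S\subseteq\{1,\dots,n\}$ with $|S|\le p$ and for $\gamma\in\mathcal G^S$, let $f_{S,\gamma}$ be the minimum-norm affine least-squares fit to the pairs $(y_i,\gamma_i)$, $i\in S$. For $c'\in\mathcal G$, define $t=t(S,\gamma,c')$ by
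$$t_i=\operatorname{clip}(f_{S,\gamma}(y_i))-c'\quad(i\notin S),\qquad t_i=0\quad(i\in S).$$
For $a\in\{0,\dots,n\}$, put $u_a=40[(anV)^{1/3}+(nV)^{1/2}]$. Then $u_a^3\ge1600\,nVa$ and $u_a^3\ge1600\,nVu_a$, so $u_a^3\ge768\,nV(a+u_a)$.

Condition on the samples in $S$, and let $z_i$ and $\Lambda$ be as in Lemma 3.1. The function $f_{S,\gamma}$ is now fixed. The principal submatrix of $R$ on $S^c$ is the residual matrix of the remaining i.i.d. samples with the fixed penalty $\Lambda+\sum_{i\in S}z_iz_i^T$. Lemma 3.3 gives
$$\Pr\{\|t\|_R^2\ge a+u_a,\ \|t\|_D^2\le a\}\le\exp(-4V). \tag{12}$$
This is trivial if $S^c$ is empty.

There are at most $(3n/p)^p$ sets $S$. Since $J+1\le3\sqrt{n/p}$, each has at most $(J+1)^{p+1}\le(3n/p)^{2p}$ pairs $(\gamma,c')$. There are $n+1\le(3n/p)^p$ values of $a$. Hence, with probability at least $1-\delta$, none of the events in Eq. (12) occurs.

In that case, take $a=\lceil\|t\|_D^2\rceil\le m+1$. Then $u_a\le80\ell$, so $\|t\|_R^2\le\|t\|_D^2+81\ell$. Every member of the family thus satisfies
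$$\|t\|_R\le\|t\|_D+9\sqrt\ell. \tag{13}$$

*Approximation.* Let $\mathcal L\subseteq\mathbb R^n$ be the space of vectors $(w^Ty_i+b)_{i\le n}$. Its dimension is at most $p$. Fix $f\in\mathcal L$ and let $g_i=\operatorname{clip}(f_i)$.

The points of $\mathcal G$ divide the real line into closed intervals, two of which are half-lines. For each $i$, choose one of them, $\Delta_i$, containing $f_i$. The polyhedron
$$\{f'\in\mathcal L:\ f_i'\in\Delta_i\text{ for all }i\}$$
is nonempty. It contains no line, because each coordinate is bounded on at least one side. It therefore has a vertex $f'$.

At this vertex, there is a set $S$ of $\dim\mathcal L$ indices such that the values $\gamma_i=f_i'$, $i\in S$, lie in $\mathcal G$ and determine $f'$ within $\mathcal L$. It follows that $f_i'=f_{S,\gamma}(y_i)$ for all $i$. Also, $|g_i-\operatorname{clip}(f_i')|\le1/J$.

Given $c\in[0,1]$, choose $c'\in\mathcal G$ within $1/J$ of it. Then $t=t(S,\gamma,c')$ satisfies
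$$\|g-ce-t\|^2\le4n/J^2+p\le5p\le5\ell.$$
Combining this with Eq. (13) proves the lemma, since $9+2\sqrt5<14$. ∎

### Proof of Theorem 3.1

The matrix $\Pi=ee^T/n+HH^T$ equals $P(Z',0)$ for $z_i'=(1,y_i)$. With $P=I-R$, Lemma 3.1 gives
$$\sum_j(1-\rho_j^2)=\operatorname{tr}(\Pi R)=\sum_i\Pi_{ii}R_{ii}-\sum_{i\ne j}\Pi_{ij}P_{ij}. \tag{14}$$
The first sum on the right is at most $\mu m$. Each term of the second has nonnegative expectation by Lemma 3.2 with $F=1$. This proves the first claim.

Now let $\lambda=0$. Then $R$ projects onto the null space of the matrix $Z$ with columns $(1,x_i)$, and $\operatorname{rank}(Z)=\operatorname{rank}(X)+1$. Let $\chi$ indicate that $\operatorname{rank}(Z)=r+1$. Let $\chi_i$ indicate that $Z$ without column $i$ has rank $r+1$.

If $R_{12}\ne0$, then $R_{11}>0$, so the first column of $R$ is a null vector of $Z$ whose first two entries are nonzero. Deleting either column 1 or column 2 then preserves the rank. In all cases, therefore,
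$$\chi P_{12}=\chi_1\chi_2P_{12}.$$
Lemma 3.2 with $F_1=\chi_2$ and $F_2=\chi_1$ gives $\mathbb E[\chi\Pi_{12}P_{12}]\ge0$. Multiplying Eq. (14) by $\chi$ and taking expectations proves Eq. (7). ∎

### Proof of Theorem 3.2

Work on the event of Lemma 3.4, and assume $\kappa\ge1$. Let $j=\lceil\ell\rceil\le2\ell$. Lemma 3.1 gives $\psi(2j)\le4\psi(\ell)$. If $2j>n$, then $\psi(\ell)\ge1/4$ and Eq. (8) is trivial. We therefore assume $2j\le n$.

Let $h$ be a unit vector in the range of $H$. Choose disjoint sets $S_-$ and $S_+$ indexing its $j$ smallest and $j$ largest entries. Put
$$a_-=\max_{i\in S_-}h_i,\qquad a_+=\min_{i\in S_+}h_i,\qquad\theta=a_+-a_-\ge0.$$
Let $h'$ be $h$ truncated entrywise to $[a_-,a_+]$, and let $\xi_i=|h_i-h_i'|$. The numbers $\xi_i$ vanish outside $S_-\cup S_+$.

Match the indices of $S_+$ with those of $S_-$. For a matched pair $(i,i')$ and any $c$,
$$(h_i-c)^2+(h_{i'}-c)^2\ge\tfrac12(\theta+\xi_i+\xi_{i'})^2\ge\tfrac12(\theta^2+\xi_i^2+\xi_{i'}^2).$$
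Summing over the pairs and minimizing over $c$ yields
$$j\theta^2+\|h-h'\|^2\le2\psi(2j)\le8\psi(\ell). \tag{15}$$

If $\theta>0$, then $h'=a_-e+\theta g$ for a vector $g$ covered by Lemma 3.4. The minimum of $\|g-ce\|_D$ over $c$ is attained in $[0,1]$. Since $Re=0$, the lemma gives
$$\|h'\|_R\le\min_c\|h'-ce\|_D+14\theta\sqrt\ell.$$
This also holds if $\theta=0$, because $h'$ is then constant.

Truncation is 1-Lipschitz, so $\min_c\|h'-ce\|_D\le\min_c\|h-ce\|_D$. Taking $\varphi_i=R_{ii}$ in Eq. (4), or taking $c=0$, shows that
$$\min_c\|h-ce\|_D^2\le\tau:=\min\{\psi(m),\max_iR_{ii}\}.$$
The Cauchy–Schwarz inequality and Eq. (15) now give
$$\|h\|_R\le\sqrt\tau+14\theta\sqrt j+\|h-h'\|\le\sqrt\tau+\sqrt{197\cdot8\,\psi(\ell)}\le\sqrt\tau+40\sqrt{\psi(\ell)}.$$
By Lemma 3.1, the maximum of $\|h\|_R$ over such $h$ is $\sqrt{1-\rho_{\min}^2}$. ∎

### Proof of Corollary 3.1

We first show that $\psi(s)\to0$ in probability for any positive integers $s=o(n)$. We use [17, Theorem 4.6.1]. It states that if an $N\times k$ matrix has independent, centered, isotropic rows of sub-Gaussian norm at most $L$, then with probability at least $1-2\exp(-\tau^2)$ all its singular values lie within $c_0L^2(\sqrt k+\tau)$ of $\sqrt N$. Here $c_0$ is an absolute constant.

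Let $\tilde Y=[\tilde y_1,\dots,\tilde y_n]$. Apply this result to every submatrix $\tilde Y_S$ of $s$ columns, with $\tau^2=s\log(3n/s)+\log n=o(n)$. A union bound gives $\max_{|S|=s}\|\tilde Y_S\|^2/n\to0$ in probability.

The same result shows that the smallest singular value of $\tilde Y$ is $(1+o_P(1))\sqrt n$. Centering changes $\tilde Y$ by a matrix whose squared norm has mean $k=o(n)$. Hence the smallest singular value $\sigma$ of the centered matrix is also $(1+o_P(1))\sqrt n$. Choosing $c$ in Eq. (4) to undo the centering gives
$$\psi(s)\le\max_{|S|=s}\|\tilde Y_S\|^2/\sigma^2=o_P(1).$$

Take $\delta=1/n$ in Theorem 3.2. Then $V=o(n)$ and $\ell\le(n^2V)^{1/3}+(nV)^{1/2}=o(n)$, which proves the first claim. If $m/n\to0$ in probability, there are integers $s=o(n)$ with $\Pr\{m\le s\}\to1$. Thus $\psi(m)=o_P(1)$, and the second claim follows. ∎

### Proof of Theorem 4.1

*(a)* Let $\nu_n$ be the empirical label distribution. Let $\beta_n$ be the largest of the ratios $\nu_n(y)/\nu(y)$ and $\nu(y)/\nu_n(y)$ over the support of $\nu$. Then $\beta_n\to1$ in probability.

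Suppose $\beta_n$ is finite, and let $(h,\varphi)$ be feasible in Eq. (4). For some unit vector $w$, the vector $h$ is the centered version of $(w^T\tilde y_i)_i$ divided by $\sigma\sqrt n$, where $\sigma^2=\operatorname{Var}_{\nu_n}(w^T\tilde y)\ge1/\beta_n$. Define
$$\bar\varphi(y)=\frac1{n\beta_n\nu(y)}\sum_{i:\,y_i=y}\varphi_i.$$
Then $0\le\bar\varphi\le1$ and $\mathbb E\bar\varphi\le s/n$, and
$$\min_c\sum_i\varphi_i(h_i-c)^2=\frac{\beta_n}{\sigma^2}\,w^TG_{\bar\varphi}w\le\beta_n^2\Psi(s/n).$$
Hence $\psi(m)\le\beta_n^2\Psi(m/n)$. Since $\tilde y$ is bounded, Corollary 3.1 proves (a).

*(b)* The matrix $G_\varphi$ increases with $\varphi$. We may therefore choose a maximizer $\varphi_0$ for $\Psi(\alpha)$ with $\mathbb E\varphi_0=\alpha$. For a small $\zeta>0$, let $\varphi=\varphi_0+\zeta(1-\varphi_0)$ and $\alpha'=\mathbb E\varphi=\alpha+\zeta(1-\alpha)$. Then $G_\varphi\succeq\zeta I$ and $\|G_\varphi\|\ge\Psi(\alpha)$. Let $w,w'$ be orthonormal eigenvectors of $G_\varphi$, with $w$ belonging to the largest eigenvalue.

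Given $y$, draw $\xi\in\{0,1\}$ with $\Pr\{\xi=1\mid y\}=\varphi(y)$. Independently, draw a standard Gaussian vector $g\in\mathbb R^{d-1}$. For a number $\eta>0$ chosen below, set
$$x=(w'^T\tilde y,\ \eta^{\xi}g).$$
Put $S=\{i:\xi_i=1\}$, $h_i=w^T\tilde y_i$, $h_i'=w'^T\tilde y_i$, and $q=d-1-|S^c|$. Then $|S|/n\to\alpha'$ and $q/n\to\alpha'-\alpha>0$ in probability.

Take $n$ large enough that $k+1\le d\le n-2$. We work on the event that $\operatorname{rank}(Y)=k$, $q\ge1$, and $h'$ is nonconstant on $S$. Its probability tends to one. On this event, almost surely, $\operatorname{rank}(X)=d$ and the Gaussian rows give $\operatorname{rank}(XH)=k$. Thus $\rho_{\min}>0$. The centered version of $h'$ lies in the row spaces of both $X$ and $Y$, so $\rho_1=1$.

Order the samples with $S^c$ first. An orthogonal transformation of the Gaussian coordinates, depending only on $(g_i)_{i\notin S}$, brings the uncentered Gaussian rows to the form
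$$\begin{bmatrix}\Gamma_1&\eta\Gamma_2\\0&\eta\Gamma_3\end{bmatrix},\qquad\text{which has the same row space as}\qquad\begin{bmatrix}I&\eta\Gamma_1^{-1}\Gamma_2\\0&\Gamma_3\end{bmatrix}.$$
Here $\Gamma_1$ is invertible. Conditionally on the labels and $S$, the matrix $\Gamma_3$ is standard Gaussian of size $q\times|S|$.

Together with $e$ and $h'$, the rows of the second matrix are almost surely linearly independent at $\eta=0$. Hence, as $\eta\downarrow0$, $R$ converges to the projector $R_0$ onto the vectors supported on $S$ that are orthogonal to $e$, to $h'$, and to the rows of $[0,\Gamma_3]$. Choose a nonrandom $\eta=\eta_n$ so small that our event and $\|R-R_0\|>1/n$ occur together with probability at most $1/n$.

Let $r$ be the residual from regressing $h_S$ on $e_S$ and $h_S'$. The law of large numbers gives
$$\frac{\|r\|^2}n\to w^TG_\varphi w-\frac{(w^TG_\varphi w')^2}{w'^TG_\varphi w'}=\|G_\varphi\|.$$
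Projected onto the orthogonal complement of $e_S$ and $h_S'$, the rows of $\Gamma_3$ span a uniformly random $q$-dimensional subspace of a space of dimension $|S|-2$. Consequently, $h^TR_0h/\|r\|^2$ has the conditional distribution
$$\operatorname{Beta}\Big(\frac{n-1-d}2,\ \frac q2\Big),$$
and it tends to $\alpha/\alpha'$ in probability. The centered version of $h$ has squared norm $(1+o_P(1))n$. Therefore
$$1-\rho_{\min}^2\ge\frac{\alpha}{\alpha'}\Psi(\alpha)-o_P(1).$$
Taking $\zeta$ small enough that $\alpha/\alpha'>1-\varepsilon/2$ proves (b). ∎

### Proof of Theorem 4.2

Generate two feature samples from the same labels. The first has $x=(y,g)$, where $g\in\mathbb R^{d-k}$ is standard Gaussian and independent of $y$. The second is the sample from Theorem 4.1(b). With probability tending to one, $\operatorname{rank}(Y)=k$, both data matrices have rank $d$, and the conclusions of Theorem 4.1(b) hold. We work on this event.

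Let $D_1,D_2\ge1$ be the distortions of $W_T$ for the two samples. Decompose
$$T^T=ec^T+HM+T_\perp,\qquad e^TT_\perp=0,\quad H^TT_\perp=0.$$
For the first sample, $H$ is fitted exactly by the label coordinates. Hence $\Sigma=I$, and the rows of $W_{CCA}$ corresponding to $g$ vanish.

Suppose $T_\perp\ne0$. If the same rows of $W_T$ vanished, the fitted values would lie in the range of $H$. The normal equations would then force $[g_1,\dots,g_n]T_\perp=0$. This has probability zero, since $T_\perp$ depends on the labels only. Almost surely, then, some $v$ has $W_{CCA}^Tv=0$ and $W_T^Tv\ne0$, and $D_1=\infty$.

Suppose $T_\perp=0$. By Eq. (1), $W_T=W_{CCA}\Sigma Q^TM$ for each sample. If $\operatorname{rank}(M)<k$, then again $D_1=\infty$. Otherwise, writing $s_j$ for the $j$th largest singular value, we have $D_1=s_1(M)/s_k(M)$. For the second sample,
$$D_2=\frac{s_1(\Sigma Q^TM)}{s_k(\Sigma Q^TM)}\ge\frac{\rho_1\,s_k(M)}{\rho_{\min}\,s_1(M)}.$$

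In all cases, $D_1D_2\ge(1-\Psi(\alpha)+\varepsilon)^{-1/2}$. Thus, with probability tending to one, at least one of $D_1,D_2$ is at least $(1-\Psi(\alpha)+\varepsilon)^{-1/4}$. For each $n$, choose the distribution for which this is more likely. ∎
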